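# Learning Markov Chains and Graph Laplacians from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many linear operators in machine learning can be applied to vectors but cannot be read entry by entry. We ask how many products are needed to learn such an operator when little more than its sign pattern is known. We show that $\tilde O(\epsilon^{-2})$ adaptive products with the matrix and its transpose give a spectral approximation with relative error $\epsilon$. This holds for nonnegative matrices, for nonnegative combinations of known positive semidefinite matrices, and for Laplacians of Eulerian directed graphs. In each case $\Omega(\min\{n,\epsilon^{-2}\})$ products are necessary in dimension $n$. As a consequence, the value function of any discounted Markov chain can be computed from a number of products that is polylogarithmic in the number of states and the horizon. Deterministic algorithms need a number that is linear in the horizon.

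## 1 Introduction

A matrix is often available only through its action on vectors. A transition matrix is applied through a Bellman backup, a Hessian through automatic differentiation, and a solution operator through a simulator. Learning a generic $n\times n$ matrix in this way takes order $n$ products. Most known improvements assume low rank, sparsity or hierarchical structure. Transition matrices and graph Laplacians need not have any of these properties, but they do have a known sign pattern.

Jambulapati et al. (2018, 2023) showed that signs can be enough. They recover a $(1\pm\epsilon)$ spectral approximation of a nonnegative combination of known positive semidefinite (PSD) matrices, such as an undirected Laplacian. Their number of products is polylogarithmic in the size and conditioning of the problem, and polynomial in $1/\epsilon$. Two questions remain. The first is the optimal dependence on $\epsilon$. The second is whether directed Laplacians, and with them non-reversible Markov chains, can be learned from few products at all. These matrices are not sums of PSD matrices, and the known algorithms for approximating them read the edges of the graph (Cohen et al., 2017). We answer both questions.

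**Theorem 1.1** (Simplified version of Theorems 4.3 and 4.4). *A randomized algorithm can solve each of the following problems with $\tilde O(\epsilon^{-2})$ products with the unknown matrix and its transpose:*

$$
\begin{aligned}
&\|\hat A-A\|\le\epsilon\|A\|, &&\text{(for entrywise nonnegative } A)\\
&(1-\epsilon)A\preceq\hat A\preceq(1+\epsilon)A, &&\text{(for nonnegative combinations of known PSD matrices)}\\
&|x^\top(\hat L-L)y|\le\epsilon\sqrt{x^\top Lx\cdot y^\top Ly}\ \ \forall x,y. &&\text{(for Eulerian Laplacians } L)
\end{aligned}
$$

*Each problem requires $\Omega(\min\{n,\epsilon^{-2}\})$ products.*

- We determine the query complexity of all three problems up to logarithmic factors. For undirected Laplacians, the earlier polynomial in $1/\epsilon$ is replaced by the optimal $\epsilon^{-2}$.
- For directed Laplacians, we know of no earlier bound below order $n$, even for constant $\epsilon$. The main new tool is a multiscale inequality for matrices with zero row and column sums (Lemma 5.5).
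- We evaluate any Markov chain with $n$ states and horizon $H=1/(1-\gamma)$ to accuracy $\eta$ using $\mathrm{polylog}(nH)+O(\log(1/\eta))$ products. Deterministic algorithms need $\Omega(H\log(1/\eta))$ products, so randomization gives an exponential saving in the horizon.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. We set $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $A_{\rm s}=(A+A^\top)/2$. For PSD $B$, the matrix $B^{+/2}$ is the square root of the pseudoinverse, and $\|x\|_B^2=x^\top Bx$. The $u$-th row of $X$ is $X_u$, and the $y$-th entry of a vector $a$ is $a[y]$. The all-ones vector is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ hide absolute constants, and $C,c$ denote positive absolute constants. The symbol $\tilde O(\cdot)$ also hides polylogarithmic factors in the parameters $n,m,\kappa,1/\delta$ introduced below.

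## 2 Additional Related Work

**Learning matrices from products.** Query-efficient algorithms are known for low-rank matrices (Halko et al., 2011), sparse matrices (Amsel et al., 2026a; Musco and Ramesh, 2026), and solution operators of elliptic equations (Boullé et al., 2023). Amsel et al. (2026b) studied general finite families under Frobenius error. The closest works to ours are Jambulapati et al. (2018, 2023), which use matrix multiplicative weights. Applied to a bipartite Laplacian, their method also learns doubly stochastic matrices from $\mathrm{poly}(\log n,1/\epsilon)$ products. They optimize running time and allow a misspecified model, and we do neither.

**Directed Laplacians and policy evaluation.** Cohen et al. (2016) reduced Markov chain computations to Eulerian linear systems. Cohen et al. (2017) introduced the notion of directed spectral approximation used here and showed that it yields preconditioners. Their algorithms take an explicit graph as input. In the black-box setting, Goyal and Grand-Clément (2023) and Lee and Ryu (2023) proved that the rate $\gamma^T$ of value iteration cannot be improved in general by methods satisfying a span condition. For general linear systems, Dereziński et al. (2026) proved a lower bound that is linear in the condition number, even with randomization and transposed products. Our result shows that the systems arising from Markov chains are far easier.

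## 3 Problem Settings

The learner knows the dimension $n\ge2$ and accesses an unknown matrix $A\in\mathbb R^{n\times n}$ by *queries*. A query submits a vector $x$ and receives $Ax$ or $A^\top x$, at the learner's choice. Queries may be adaptive and random, and arithmetic is exact. We count queries only. We consider three kinds of targets.

A *nonnegative matrix* has $A_{uv}\ge0$ for all $u,v$. Transition matrices, attention matrices and Gaussian kernel matrices are examples.

A *dictionary combination* is $A=\sum_{e=1}^m w_eC_e$, where the $C_e\succeq0$ are known and the $w_e\ge0$ are unknown. We write $\mathcal C$ for the cone of these matrices. The dictionary $\{(e_u-e_v)(e_u-e_v)^\top\}_{u<v}$ gives all undirected Laplacians.

An *Eulerian Laplacian* is a matrix $L$ with nonpositive off-diagonal entries and $L\mathbf 1=L^\top\mathbf 1=0$. It describes a directed graph with weights $-L_{uv}$ in which the in-degree of every vertex equals its out-degree. Its symmetric part $L_{\rm s}$ is an undirected Laplacian.

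## 4 Main Results

Nonnegative matrices need no further assumption. For the other two targets, we assume a crude bound on the conditioning.

**Assumption 4.1.** The learner knows $\kappa\ge1$ and a matrix $B_0$ with $A\preceq B_0\preceq\kappa A$.

**Assumption 4.2.** The learner knows $\kappa\ge1$ such that $\Pi\preceq L_{\rm s}\preceq\kappa\Pi$.

Only $\log\kappa$ enters our bounds. For a connected graph with nonzero weights in $[1,w]$, the assumptions hold with $\kappa=\mathrm{poly}(n,w)$ after a known rescaling.

**Theorem 4.3.** *Let $\epsilon,\delta\in(0,1/2]$. There are randomized algorithms that achieve the following with probability at least $1-\delta$.*

*(a) If $A$ is nonnegative, the output is a nonnegative $\hat A$ with $\|\hat A-A\|\le\epsilon\|A\|$. The number of queries is*
$$O\big(\epsilon^{-2}\log^2n\cdot\log(n/\delta)\big).$$

*(b) If $A\in\mathcal C$ satisfies Assumption 4.1, the output is $\hat A\in\mathcal C$ with $(1-\epsilon)A\preceq\hat A\preceq(1+\epsilon)A$. The number of queries is*
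$$O\Big((\epsilon^{-2}+\log\kappa)\log^2n\cdot\log\frac{mn\log_2(2\kappa)}{\delta}\Big).$$

*(c) If $L$ is an Eulerian Laplacian satisfying Assumption 4.2, the output is an Eulerian Laplacian $\hat L$ with $|x^\top(\hat L-L)y|\le\epsilon\|x\|_{L_{\rm s}}\|y\|_{L_{\rm s}}$ for all $x,y$. The number of queries is*
$$O\big((\epsilon^{-2}+\log\kappa)\log^9(n\kappa/\delta)\big).$$

The targets may be dense and have arbitrary real weights. Between queries, the algorithms perform standard linear algebra and solve semidefinite programs of polynomial size. The next theorem shows that only the logarithmic factors can be improved.

**Theorem 4.4.** *Let $\epsilon\le c$, and consider algorithms that succeed with probability at least $1/2$ on every admissible input.*

*(a) For $n\ge C$, each task in Theorem 4.3 requires $\Omega(\min\{n,\epsilon^{-2}\})$ queries. This holds already for symmetric doubly stochastic matrices, and for undirected Laplacians with $\kappa=\mathrm{poly}(n)$.*

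*(b) For every $m\ge\epsilon^{-C}$, there is a dictionary of $m$ rank-one matrices for which the task in Theorem 4.3(b), with $\kappa=4$, requires $\Omega(\epsilon^{-2}\log m)$ queries.*

We next apply Theorem 4.3(c) to policy evaluation. Given a known reward vector $b$, a discount $\gamma\in[1/2,1)$ and query access to a row-stochastic matrix $P$, the goal is to compute $V=(I-\gamma P)^{-1}b$. Let $H=1/(1-\gamma)$.

**Theorem 4.5.** *Let $\eta,\delta\in(0,1/2]$.*

*(a) For every row-stochastic $P$, a randomized algorithm finds $\hat V$ with $\|\hat V-V\|_\infty\le\eta\|b\|_\infty$, with probability at least $1-\delta$, using*
$$O\big(\log^{11}(nH/\delta)+\log(1/\eta)\big)\ \text{ queries.}$$

*(b) For every deterministic algorithm making $T$ queries, there are a doubly stochastic $P$ on $2(T+2)^3$ states and a vector $b$ with $\|b\|_\infty=1$ such that $\|\hat V-V\|_\infty\ge\gamma^{T+1}/2$.*

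Part (a) assumes neither reversibility nor fast mixing. The best earlier bound that we know for general chains is $O(\min\{n,H\log(H/\eta)\})$, obtained by reading $P$ or by value iteration. On chains with $\Theta(H^3)$ states, error $1/5$ costs $\mathrm{polylog}(H)$ queries with randomization and $\Omega(H)$ without it.

## 5 Proof Sketch for Theorem 4.3

We first give one learning algorithm for a general convex class, and then verify its hypothesis for the three targets. All lemmas in this section are proved in Appendix A.

**Step 1. Estimating a gradient from few samples.** The gradient of our error measure has the form $XY^\top$, where $X$ and $Y$ can be applied to vectors. Gaussian samples preserve any short list of linear functions of this gradient. The following definition says that a short list controls the whole class.

**Definition 5.1.** Let $\Gamma\ge1$. A set $\mathcal K\subset\mathbb R^{n\times n}$ is *$(m,\Gamma)$-testable* if there are $m$ pairs of matrices $(U_e,V_e)$ with the following property. Whenever $X,Y,E\in\mathbb R^{n\times n}$ satisfy
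$$|\langle E,U_eV_e^\top\rangle|\le\|X^\top U_e\|_F\|Y^\top V_e\|_F\quad\text{for all }e\in[m],\tag{5.1}$$
we have $|\langle E,D\rangle|\le\Gamma(1+\|D\|)\|X\|_F\|Y\|_F$ for all $D\in\mathcal K-\mathcal K$.

**Lemma 5.2.** *Let $\mathcal K$ be $(m,\Gamma)$-testable, and fix $X,Y$ and $\alpha\in(0,1]$. Let $g_1,\dots,g_k\sim N(0,I)$ be independent, with $k\ge C\alpha^{-2}\log(2m/\delta')$. With probability at least $1-\delta'$, every $D\in\mathcal K-\mathcal K$ satisfies*
$$\Big|\frac1k\sum_{i=1}^k(Xg_i)^\top D\,Yg_i-\langle XY^\top,D\rangle\Big|\le\alpha\Gamma(1+\|D\|)\|X\|_F\|Y\|_F .$$

**Step 2. Halving the error in logarithmically many rounds.** Set $s=\lceil\log_2n\rceil$, $p=4s+2$ and $N=256p$. Suppose that we know $M_0\in\mathcal K$ with $\|M_0-A\|\le r$. A *stage* runs the following two steps for $t=1,\dots,N$, where $S_t=\sum_{j=1}^t(M_j-A)$.

1. Draw fresh Gaussian vectors $g_1,\dots,g_k$. Compute $y_i=(S_{t-1}^\top S_{t-1})^sg_i$ and $x_i=S_{t-1}y_i$, using $(2s+1)k$ queries.
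2. Let $M_t$ minimize $\sum_ix_i^\top My_i$ over $\{M\in\mathcal K:\|M-M_0\|\le r\}$.

The stage returns $N^{-1}\sum_{t=1}^NM_t$. Repeating stages with shrinking $r$ gives the next lemma.

**Lemma 5.3.** *Let $\mathcal K$ be a known compact convex set that is $(m,\Gamma)$-testable and has spectral diameter at most $R$, where $R\ge2$. For every $A\in\mathcal K$, one can find $\hat A\in\mathcal K$ with $\|\hat A-A\|\le\epsilon$, with probability at least $1-\delta$, using*
$$O\Big(\Gamma^2(\epsilon^{-2}+\log R)\log^2n\cdot\log\frac{mn\log_2R}{\delta}\Big)\ \text{ queries.}$$

Gaussian sketches of matrix gradients go back to Arora and Kale (2007). Linear minimization over a shrinking neighborhood is used by Garber and Hazan (2016). Here the constraint $\|M-M_0\|\le r$ gives the optimal exponent. Without it, the same analysis needs order $\epsilon^{-2}$ rounds with order $\epsilon^{-2}$ samples each.

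**Step 3. Nonnegative matrices and dictionaries.** For these classes, the errors on the individual tests can be added in absolute value.

**Lemma 5.4.** *The set $\mathcal K_+=\{M:M\text{ is nonnegative},\ \|M\|\le1\}$ is $(n^2,2)$-testable. For every $B\succeq0$, the set*
$$\mathcal K_B=\{B^{+/2}MB^{+/2}:M\in\mathcal C,\ M\preceq B\}$$
*is $(m,2)$-testable. Both sets are compact and convex, with diameter at most $2$.*

**Step 4. Directed Laplacians.** The argument of Step 3 fails for directed graphs. On a directed $n$-cycle, the norm of $L_{\rm s}^{+/2}LL_{\rm s}^{+/2}$ is of order $n$. Geometrically, the antisymmetric part of $x^\top Ly$ measures the area enclosed by the points $(x[u],y[u])$. This area can be much larger than the sum of the squared edge lengths. The next lemma bounds the contribution of long cycles by the spectral norm of the error, which the algorithm already controls.

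**Lemma 5.5.** *Let $\rho$ be a metric on $[n]$ whose largest and smallest nonzero distances have ratio at most $\Delta$. Let $B$ be an undirected Laplacian with weights $\beta_{uv}$. Suppose that $D\mathbf 1=D^\top\mathbf 1=0$, and that*
$$|x^\top Dy|\le\theta\|x\|_B\|y\|_B,\qquad|(e_u-e_v)^\top E(e_{u'}-e_{v'})|\le\rho(u,v)\rho(u',v')$$
*for all vectors $x,y$ and all $u,v,u',v'\in[n]$. Then*
$$|\langle E,D\rangle|\lesssim\log^2n\cdot\log(2\Delta)\cdot\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{u\ne v}\big(|D_{uv}|+\theta\beta_{uv}\big)\rho(u,v)^2 .$$

We apply it to the metric induced by the rows of $X$ and $Y$.

**Lemma 5.6.** *Let $B$ be an undirected Laplacian with $\Pi\preceq B\preceq2\kappa\Pi$. The set*
$$\mathcal L_B=\{B^{+/2}L'B^{+/2}:L'\text{ is an Eulerian Laplacian},\ L'_{\rm s}\preceq B\}$$
*is compact and convex, has diameter at most $8\kappa$, and is $(n^4,\ C\log^2n\cdot\log(n\kappa))$-testable.*

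**Step 5. Completing the proof.** It remains to find the right normalization for each target.

*Proof of Theorem 4.3.* (a) Compute $\nu=(\mathbf 1^\top(A^\top A)^s\mathbf 1)^{1/(2s)}$ with $2s$ queries. By the Perron–Frobenius theorem, $A^\top A$ has a nonnegative unit top eigenvector, whose inner product with $\mathbf 1$ is at least $1$. Hence $\|A\|\le\nu\le n^{1/(2s)}\|A\|\le2\|A\|$. If $\nu=0$, output $0$. Otherwise apply Lemma 5.3 to $A/\nu\in\mathcal K_+$ with accuracy $\epsilon/2$.

(b) Suppose that we know $B\succeq A$. Every matrix between $0$ and $B$ has its range inside that of $B$. Therefore Lemma 5.3, applied to $\mathcal K_B$ with accuracy $\zeta$, gives $M\in\mathcal C$ with
$$-\zeta B\preceq M-A\preceq\zeta B.\tag{5.2}$$
We improve $B$ by a homotopy, in the spirit of Jambulapati et al. (2023). Given $B_j\succeq A$, obtain (5.2) with $\zeta=1/4$, and set $B_{j+1}=M+B_j/4$. Then $A\preceq B_{j+1}\preceq A+B_j/2$, so $B_j\preceq2A+2^{-j}B_0$ by induction. After $\lceil\log_2\kappa\rceil$ steps we have $A\preceq B_j\preceq3A$. One more application with $\zeta=\epsilon/3$ proves the claim. We split $\delta$ equally among the applications.

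(c) A product with $L_{\rm s}$ costs two queries. Apply (b) to $L_{\rm s}$ with $B_0=\kappa\Pi$ and accuracy $1/3$, and multiply the output by $3/2$. This gives an undirected Laplacian $B$ with $L_{\rm s}\preceq B\preceq2L_{\rm s}$. Now apply Lemmas 5.3 and 5.6 to $B^{+/2}LB^{+/2}\in\mathcal L_B$ with accuracy $\epsilon/2$. We obtain an Eulerian Laplacian $\hat L$. The matrix $\hat L-L$ and its transpose vanish on $\ker B=\mathrm{span}(\mathbf 1)$, so
$$|x^\top(\hat L-L)y|\le\tfrac\epsilon2\|x\|_B\|y\|_B\le\epsilon\|x\|_{L_{\rm s}}\|y\|_{L_{\rm s}}.$$
Each of the two calls receives failure probability $\delta/2$. The query bound follows from $\Gamma^2\lesssim\log^6(n\kappa)$. ∎

## 6 Conclusion and Future Work

We showed that nonnegative matrices, dictionary combinations and Eulerian Laplacians can be learned from $\tilde O(\epsilon^{-2})$ products, and that this is optimal up to logarithmic factors. The directed case yields policy evaluation with polylogarithmically many products. We have not optimized the logarithmic factors, and the bounds concern queries rather than running time. Natural next questions are whether the semidefinite programs can be replaced by nearly linear-time updates, and whether policy evaluation needs products with $P^\top$.

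## A Proofs for Section 5

### A.1 Proof of Lemma 5.2

Let $Q_e=X^\top U_eV_e^\top Y$ and $\omega_e=\|X^\top U_e\|_F\|Y^\top V_e\|_F$. Then $\|Q_e\|\le\|Q_e\|_F\le\omega_e$. Moreover,
$$\langle(Xg)(Yg)^\top,U_eV_e^\top\rangle=g^\top Q_eg,\qquad\langle XY^\top,U_eV_e^\top\rangle=\mathrm{tr}\,Q_e.$$
Apply Fact D.1 to the block-diagonal matrix with $k$ blocks $Q_e/k$. It shows that $|k^{-1}\sum_ig_i^\top Q_eg_i-\mathrm{tr}\,Q_e|\le\alpha\omega_e$, except with probability $2e^{-c\alpha^2k}$. By a union bound, the matrix
$$E=\alpha^{-1}\Big(\frac1k\sum_i(Xg_i)(Yg_i)^\top-XY^\top\Big)$$
satisfies (5.1) with probability at least $1-\delta'$. Definition 5.1 gives the claim. ∎

### A.2 Proof of Lemma 5.3

If $\epsilon^{-2}\ge n$, we read $A$ with $n$ queries. Assume from now on that $\epsilon^{-2}<n$.

Consider a stage with $\|M_0-A\|\le r$. Let $\alpha=r/(8\Gamma(1+2r))$, and take the smallest $k$ allowed by Lemma 5.2. Write $D_t=M_t-A$ and $z_t=\|S_t\|_{S_p}$. Since $n^{1/p}\le2$, we have $\|D_t\|\le2r$ and $\|D_t\|_{S_p}\le4r$.

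In round $t$, put $Y=(S_{t-1}^\top S_{t-1})^s$ and $X=S_{t-1}Y$. These matrices are determined before the $g_i$ are drawn. We have $\|X\|_F^2=z_{t-1}^p$, and Hölder's inequality gives $\|Y\|_F^2\le n^{2/p}z_{t-1}^{p-2}$.

The matrix $A$ is feasible in the minimization, so $\sum_ix_i^\top D_ty_i\le0$. The event in Lemma 5.2 is uniform in $D$ and therefore covers $D_t$. On this event,
$$\langle XY^\top,D_t\rangle\le\frac r8\|X\|_F\|Y\|_F\le\frac r4z_{t-1}^{p-1}.$$

By Fact D.2, the function $\lambda\mapsto\|S_{t-1}+\lambda D_t\|_{S_p}^2-(p-1)\lambda^2\|D_t\|_{S_p}^2$ is concave, so it lies below its tangent at $0$. The gradient of $\|\cdot\|_{S_p}^2$ at $S_{t-1}$ is $2z_{t-1}^{2-p}XY^\top$, or $0$ if $S_{t-1}=0$. Consequently,
$$z_t^2\le z_{t-1}^2+\frac r2z_{t-1}+16pr^2\le\Big(z_{t-1}+\frac r4\Big)^2+16pr^2 .$$
Induction from $z_0=0$ gives $z_t\le rt/4+4r\sqrt{pt}$. The output of the stage lies in $\mathcal K$ by convexity, and its error is at most $z_N/N\le r/2$.

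Start from any point of $\mathcal K$, and run stages with $r=R,R/2,\dots$ while $r>\epsilon$. There are at most $J=\lceil\log_2(R\sqrt n)\rceil$ stages, and we take $\delta'=\delta/(NJ)$. A stage uses
$$N(2s+1)k\lesssim\Gamma^2(1+r^{-2})\log^2n\cdot\log(2m/\delta')$$
queries. The sum of $1+r^{-2}$ over the stages is $O(\epsilon^{-2}+\log R)$. ∎

### A.3 Proof of Lemma 5.4

For $\mathcal K_+$, use the pairs $(e_u,e_v)$. If (5.1) holds and $M\in\mathcal K_+$, then
$$|\langle E,M\rangle|\le\sum_{u,v}M_{uv}\|X_u\|\|Y_v\|\le\|M\|\|X\|_F\|Y\|_F\le\|X\|_F\|Y\|_F.$$

For $\mathcal K_B$, use $U_e=V_e=B^{+/2}C_e^{1/2}$. Every $M\in\mathcal K_B$ satisfies $M=\sum_ew_eU_eU_e^\top\preceq I$ for some $w\ge0$. By (5.1) and the Cauchy–Schwarz inequality,
$$|\langle E,M\rangle|\le\sum_ew_e\|X^\top U_e\|_F\|Y^\top U_e\|_F\le\sqrt{\mathrm{tr}(X^\top MX)\,\mathrm{tr}(Y^\top MY)}\le\|X\|_F\|Y\|_F.$$

Passing to differences costs a factor of $2$. Both sets are convex and lie in the unit ball. They are compact because finitely generated cones are closed. ∎

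### A.4 Proof of Lemma 5.5

Let $\Lambda=1+\log n$. For a vector $a$ whose entries sum to zero, define the transportation norm
$$\|a\|_\rho=\min\Big\{\sum_{x,y}|\lambda_{xy}|\rho(x,y):\ a=\sum_{x,y}\lambda_{xy}(e_x-e_y)\Big\}.$$
For such vectors $a,a'$ and every $u\in[n]$,
$$|a^\top Ea'|\le\|a\|_\rho\|a'\|_\rho,\qquad\|a\|_\rho\le\sum_y|a[y]|\,\rho(u,y).\tag{A.1}$$
The first bound follows from the hypothesis on $E$ and bilinearity. The second follows from $a=\sum_ya[y](e_y-e_u)$.

For a scale $\sigma>0$, we replace the vertex $u$ by the probability vector
$$q^\sigma_u[y]=\frac{e^{-\rho(u,y)/\sigma}}{\sum_{y'}e^{-\rho(u,y')/\sigma}}.$$
These weights change by a small relative amount when $u$ moves a short distance. Hence the change in a weighted sum is bounded by a small multiple of the weighted sum of absolute values. The same device is used for exponential-tailed losses by Zhang et al. (2024, Lemma 6.1).

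**Lemma A.1.** *Write $q=q^\sigma$ and $t=\rho(u,v)/\sigma$. Then:*

*(i) $e^{-2t}\le q_v[y]/q_u[y]\le e^{2t}$ for all $y$;*

*(ii) $\sum_yq_u[y]\rho(u,y)^2\le5\Lambda^2\sigma^2$;*

*(iii) $\|q_u-e_u\|_\rho\lesssim\Lambda\sigma$ and $\|q_u-q_v\|_\rho\lesssim\Lambda\rho(u,v)$.*

*Proof.* By the triangle inequality, the numerator and the denominator each change by a factor of at most $e^t$. This proves (i).

For (ii), the terms with $\rho(u,y)\le2\Lambda\sigma$ contribute at most $4\Lambda^2\sigma^2$. The denominator is at least $1$, and $x^2e^{-x}$ decreases for $x\ge2$. The other terms therefore contribute at most $4n\Lambda^2\sigma^2e^{-2\Lambda}\le\Lambda^2\sigma^2$.

The first bound in (iii) follows from (A.1) and (ii). It implies the second when $t>1$, by the triangle inequality. When $t\le1$, (A.1), (i) and (ii) give
$$\|q_u-q_v\|_\rho\le(e^{2t}-1)\sum_yq_u[y]\rho(u,y)\lesssim t\Lambda\sigma=\Lambda\rho(u,v).\qquad∎$$

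For two families of vectors $a=(a_u)_{u\in[n]}$ and $a'=(a'_v)_{v\in[n]}$, define the bilinear form
$$\Phi(a,a')=\sum_{u,v}D_{uv}\,a_u^\top Ea'_v .$$
It vanishes if either family is constant, because $D\mathbf 1=D^\top\mathbf 1=0$. We first bound it at a single scale.

**Lemma A.2.** *Suppose that the entries of each $a_u$ sum to zero, and that $\|a_u\|_\rho\le K\sigma$ and $\|a_u-a_v\|_\rho\le K\rho(u,v)$ for all $u,v$. Then $|\Phi(a,q^\sigma)|+|\Phi(q^\sigma,a)|\lesssim K\Lambda\mathcal E$.*

*Proof.* The hypotheses of Lemma 5.5 are unchanged when $D$ and $E$ are transposed. It therefore suffices to bound $\Phi(a,q)$, where $q=q^\sigma$. Define vectors $c_u,h_u,f_u$ by
$$c_u[y]=a_u^\top E(e_y-e_u),\qquad h_u[y]=\sqrt{q_u[y]},\qquad f_u[y]=h_u[y]\,c_u[y].$$
We have $c_u[y]-c_v[y]=(a_u-a_v)^\top E(e_y-e_u)+a_v^\top E(e_v-e_u)$. Thus (A.1) gives
$$|c_u[y]|\le K\sigma\rho(u,y),\qquad|c_u[y]-c_v[y]|\le K\rho(u,v)\big(\rho(u,y)+\sigma\big).\tag{A.2}$$
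The entries of $q_v-q_u$ sum to zero, so
$$a_u^\top E(q_v-q_u)=\sum_yc_u[y]\big(h_v[y]^2-h_u[y]^2\big)=2f_u^\top(h_v-h_u)+\xi_{uv},$$
where $\xi_{uv}=\sum_yc_u[y](h_v[y]-h_u[y])^2$. Multiply by $D_{uv}$ and sum. Terms that depend only on $u$ disappear because $D\mathbf 1=0$, and we obtain
$$\Phi(a,q)=2\sum_{u,v}D_{uv}f_u^\top h_v+\sum_{u\ne v}D_{uv}\xi_{uv}.\tag{A.3}$$

We claim that
$$\|h_u-h_v\|\le\frac{2\rho(u,v)}{\sigma},\qquad\|f_u-f_v\|\lesssim K\Lambda\sigma\rho(u,v),\qquad|\xi_{uv}|\lesssim K\Lambda\rho(u,v)^2.\tag{A.4}$$

Let $t=\rho(u,v)/\sigma$, and suppose first that $t\le1$. Lemma A.1(i) gives $|h_v[y]-h_u[y]|\le2t\,h_u[y]$, which proves the first bound. Together with (A.2), it also gives
$$|f_u[y]-f_v[y]|\lesssim K\rho(u,v)\,h_u[y]\big(\rho(u,y)+\sigma\big),\qquad|\xi_{uv}|\le4t^2K\sigma\sum_yq_u[y]\rho(u,y).$$
The other two bounds now follow from Lemma A.1(ii).

Suppose next that $t>1$. For every $u$ we have $\|h_u\|=1$, and $\|f_u\|\lesssim K\Lambda\sigma^2$ by (A.2) and Lemma A.1(ii). This proves the first two bounds. For the third,
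$$|\xi_{uv}|\le K\sigma\sum_y(q_u[y]+q_v[y])\rho(u,y)\lesssim K\sigma\big(\Lambda\sigma+\rho(u,v)\big)\lesssim K\Lambda\rho(u,v)^2.$$
This proves (A.4).

By (A.4), the last sum in (A.3) is $O(K\Lambda\mathcal E)$. For the first sum, apply the hypothesis on $D$ to the vectors $(f_u[y])_u$ and $(h_v[y])_v$ for each $y$. Summing over $y$ with the Cauchy–Schwarz inequality gives
$$\Big|\sum_{u,v}D_{uv}f_u^\top h_v\Big|\le\theta\Big(\sum_{u<v}\beta_{uv}\|f_u-f_v\|^2\Big)^{1/2}\Big(\sum_{u<v}\beta_{uv}\|h_u-h_v\|^2\Big)^{1/2}\lesssim K\Lambda\mathcal E.\qquad∎$$

*Proof of Lemma 5.5.* Let $\sigma_0$ be the smallest nonzero distance, $\sigma_j=2^j\sigma_0$, and $J=\lceil\log_2\Delta\rceil$. Write $q^j=q^{\sigma_j}$. Let $\iota$ be the family $(e_u)_u$, and let $o$ be the constant family $(e_1)_u$. We telescope over scales, as in a paraproduct decomposition:
$$
\begin{aligned}
\langle E,D\rangle=\Phi(\iota,\iota)={}&\Phi(\iota,\iota-q^0)+\Phi(\iota-q^0,q^0)+\Phi(q^J-o,q^J)\\
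&+\sum_{j=0}^{J-1}\Big[\Phi(q^j-q^{j+1},q^j)+\Phi(q^{j+1},q^j-q^{j+1})\Big].
\end{aligned}
$$
Lemma A.2 applies with $K\lesssim\Lambda$ to every term except the first. This follows from Lemma A.1(iii), together with $\|q^J_u-e_1\|_\rho\le\max\rho\le\sigma_J$. For the first term, $D^\top\mathbf 1=0$ gives
$$|\Phi(\iota,\iota-q^0)|=\Big|\sum_{u\ne v}D_{uv}(e_u-e_v)^\top E(e_v-q^0_v)\Big|\lesssim\Lambda\sigma_0\sum_{u\neq v}|D_{uv}|\rho(u,v)\le\Lambda\mathcal E.$$
The total is $O((J+1)\Lambda^2\mathcal E)$. ∎

### A.5 Proof of Lemma 5.6

The constraints on $L'$ are closed and convex. The absolute row and column sums of $L'$ are at most $2\max_uL'_{uu}\le2\|B\|\le4\kappa$. Hence $\|B^{+/2}L'B^{+/2}\|\le\|L'\|\le4\kappa$, which gives compactness and the diameter bound.

Use the $n^4$ pairs $\big(B^{+/2}(e_u-e_v),\,B^{+/2}(e_{u'}-e_{v'})\big)$, and suppose that (5.1) holds. The products $U_eV_e^\top$ span all matrices with zero row and column sums, so the case $X=0$ or $Y=0$ is immediate. Otherwise, by homogeneity, assume that $\|X\|_F=\|Y\|_F=1$.

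Put $X'=B^{+/2}X$, $Y'=B^{+/2}Y$ and $E'=B^{+/2}EB^{+/2}$. Define a metric by
$$\rho(u,v)=\|X'_u-X'_v\|+\|Y'_u-Y'_v\|+(n\kappa)^{-1/2}\qquad(u\ne v).$$
By (5.1), $E'$ satisfies the hypothesis of Lemma 5.5. Since $B\succeq\Pi$, each of the first two summands is at most $\sqrt2$. We may therefore take $\Delta=1+3\sqrt{n\kappa}$.

Every Eulerian Laplacian $L'$ with $L'_{\rm s}\preceq B$, including $B$ itself, satisfies
$$\sum_{u\ne v}|L'_{uv}|\rho(u,v)^2\le3\Big(2\,\mathrm{tr}(X'^\top BX')+2\,\mathrm{tr}(Y'^\top BY')+\frac{\mathrm{tr}\,B}{n\kappa}\Big)\le18.$$
Let $D$ be the difference of two such Laplacians, and let $\theta=\|B^{+/2}DB^{+/2}\|$. Then $D$ satisfies the hypotheses of Lemma 5.5, and $\mathcal E\le36+18\theta$. It follows that
$$|\langle E,B^{+/2}DB^{+/2}\rangle|=|\langle E',D\rangle|\lesssim\log^2n\cdot\log(n\kappa)\cdot(1+\theta).\qquad∎$$

## B Proof of Theorem 4.4

Let $G$ be a symmetric $d\times d$ Gaussian (GOE) matrix, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. The conditioning argument in the next lemma is standard; see Simchowitz et al. (2018).

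**Lemma B.1.** *Any estimate $\hat G$ computed from at most $d/2$ queries satisfies $\mathbb P(\|\hat G-G\|\le\sqrt d/4)\le e^{-0.075d^2}$.*

*Proof.* Fix the random seed. We may assume that there are exactly $\lfloor d/2\rfloor$ queries and that they are orthonormal. The law of $G$ is orthogonally invariant, and its first row is independent of the complementary principal submatrix. By induction, given the transcript, the compression of $G$ to the orthogonal complement of the queries is a GOE matrix of order $d'=\lceil d/2\rceil$.

In Frobenius coordinates, this compression has law $N(0,2I_\nu)$, where $\nu=d'(d'+1)/2\ge d^2/8$. Success requires estimating it with squared Frobenius error at most $d'd/16\le\nu/4$. By Fact D.3, this has probability at most
$$\mathbb P(\chi^2_\nu\le\nu/8)\le(e^{7/8}/8)^{\nu/2}\le e^{-0.6\nu}.\qquad∎$$

*Proof of part (a).* Let $d=\min\{n,\lfloor(36\epsilon)^{-2}\rfloor\}\ge4$. Condition on the event that all entries of $G$ lie in $[-4,4]$. Its probability is at least $0.995^{d^2}\ge e^{-0.006d^2}$. The conditional probability of the event in Lemma B.1 is therefore at most $e^{-0.069d^2}<1/2$.

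Set
$$W=5\cdot\mathbf 1\mathbf 1^\top+G,\qquad L=\mathrm{diag}(W\mathbf 1)-W,\qquad P=I-\frac{L}{9d}.$$
Then $L$ is an undirected Laplacian with weights in $[1,9]$ and $\|L\|\le9d$. The matrix $P$ is symmetric and doubly stochastic. After the single query $G\mathbf 1$, each product with $L$ or $P$ costs one query to $G$. A solution of any of the three tasks determines $G$ up to error $9d\epsilon\le\sqrt d/4$. Hence more than $d/2-1$ queries are needed.

If $n>d$, pad $P$ with an identity block, and pad $L$ by attaching unit-weight leaves to vertex $1$. Restricting to vectors that take the same value on vertex $1$ and these leaves recovers the original guarantee for $L$. ∎

*Proof of part (b).* Let $\tau=25\epsilon\le1/2$ and $d=\lfloor\log m/(4\tau^2)\rfloor$. We first construct a dictionary whose cone contains $I+F$ for every symmetric $F$ with $\|F\|\le\tau$.

The sets $\{x:x^\top Zx>0\}$, with $Z$ symmetric, form a class of VC dimension at most $d^2$. Apply Fact D.4 to the standard Gaussian measure, with $\mu=e^{-\tau^2d}/3600$. It gives points $x_e$ that meet every such set of measure at least $\mu$. Their number is $O(d^2e^{2\tau^2d})=O(d^2\sqrt m)$, which is at most $m$ when $m\ge\epsilon^{-C}$. Take $C_e=x_ex_e^\top$, with repetitions if needed.

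Suppose that $I+F\notin\mathcal C$. By separation, some symmetric $Z$ has $\langle Z,I+F\rangle>0$ and $x_e^\top Zx_e\le0$ for all $e$. For $x\sim N(0,I+F)$, the centered Gaussian quadratic form $\xi=x^\top Zx-\langle Z,I+F\rangle$ satisfies $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality then gives
$$\mathbb P(\xi\ge0)\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}\ge\frac1{60}.$$
The density of $N(0,I+F)$ with respect to $N(0,I)$ has second moment $\det(I-F^2)^{-1/2}\le e^{\tau^2d}$. By the Cauchy–Schwarz inequality, $\{x:x^\top Zx>0\}$ has standard Gaussian measure at least $\mu$. It therefore contains some $x_e$, a contradiction.

Now let $A=I+\tau G/(3\sqrt d)$ and $B_0=2I$. For large $d$, the event $\|G\|\le3\sqrt d$ has probability at least $0.99$. On this event, $A\in\mathcal C$ and Assumption 4.1 holds with $\kappa=4$. A successful output determines $G$ up to error $6\epsilon\sqrt d/\tau\le\sqrt d/4$. By Lemma B.1, more than $d/2=\Omega(\epsilon^{-2}\log m)$ queries are needed. ∎

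## C Proof of Theorem 4.5

### C.1 The randomized algorithm

We follow the reduction to Eulerian systems of Cohen et al. (2016), and check that it needs only products. Let $\gamma_j=\min\{\gamma,1-2^{-j}\}$ and $Q_j=I-\gamma_jP$, for $0\le j\le\lceil\log_2H\rceil$.

A *solver for $Q_j$* takes a vector $x$ and a tolerance $\zeta\in(0,1)$. It returns $z$ with $\|Q_jz-x\|_1\le\zeta\|x\|_1$ using $O(\log(nH/\zeta))$ queries, and it can do the same for $Q_j^\top$. A solver for $Q_0=I$ is trivial. Given a solver for $Q_j$, we build one for $Q_{j+1}$.

**Finding a scaling.** Suppose that $\|Q_j^\top z-x\|_1\le\|x\|_1/8$. Since $P^\top$ is nonexpansive in $\ell_1$, we have $\|z\|_1\le\frac98\|x\|_1/(1-\gamma_j)$. Also $\gamma_{j+1}-\gamma_j\le(1-\gamma_j)/2$. Therefore
$$\|Q_{j+1}^\top z-x\|_1\le\Big(\frac18+\frac9{16}\Big)\|x\|_1=\frac{11}{16}\|x\|_1.$$
Start from $x=\mathbf 1$ and apply this step to the residual $O(\log n)$ times. We obtain a vector $\pi$ such that all entries of $\phi=Q_{j+1}^\top\pi$ lie in $[1/2,3/2]$. The Neumann series shows that $\pi\ge\phi$ entrywise and that $\|\pi\|_1\le3nH/2$.

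**Learning a preconditioner.** Let $F=\mathrm{diag}(\pi)Q_{j+1}$. Its off-diagonal entries are nonpositive. Also $F\mathbf 1=(1-\gamma_{j+1})\pi\ge0$ and $F^\top\mathbf 1=\phi$. Hence
$$L=\begin{pmatrix}F&-F\mathbf 1\\-\mathbf 1^\top F&\mathbf 1^\top F\mathbf 1\end{pmatrix}$$
is an Eulerian Laplacian on $n+1$ vertices. A product with $L$ or $L^\top$ costs one query to $P$.

The graph of $L_{\rm s}$ contains a spanning star centered at the new vertex, with weights at least $1/4$. Moreover, $\mathrm{tr}\,L\le\|\pi\|_1+\|\phi\|_1\le3nH$. Thus $4L$ satisfies Assumption 4.2 with $\kappa=12nH$, and $I/4\preceq F_{\rm s}\preceq3nH\cdot I$.

Apply Theorem 4.3(c) with $\epsilon=1/3$, and let $\hat F$ be the upper-left block of the resulting estimate of $L$. Restricting the guarantee to vectors whose last entry is zero gives
$$|x^\top(\hat F-F)y|\le\tfrac13\|x\|_{F_{\rm s}}\|y\|_{F_{\rm s}}.$$

**Solving.** The last inequality implies $x^\top\hat Fx\ge\frac23\|x\|_{F_{\rm s}}^2$, so $\hat F$ is invertible. For $x=(I-\hat F^{-1}F)y$, it gives
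$$\tfrac23\|x\|_{F_{\rm s}}^2\le x^\top\hat Fx=x^\top(\hat F-F)y\le\tfrac13\|x\|_{F_{\rm s}}\|y\|_{F_{\rm s}}.$$
Thus, for a system $Fz=g$, the update $z\leftarrow z+\hat F^{-1}(g-Fz)$ halves the error in $\|\cdot\|_{F_{\rm s}}$ with one query. The same argument applies to $F^\top$. Converting norms and undoing the scaling by $\pi$ lose only a factor of $\mathrm{poly}(nH)$. This gives a solver for $Q_{j+1}$.

Split $\delta$ equally among the $\lceil\log_2H\rceil$ levels. Each level costs $O(\log^{10}(nH/\delta))$ queries. Finally, call the last solver on $b$ with $\zeta=\eta/(nH)$. Its output satisfies $\|\hat V-V\|_\infty\le H\zeta\|b\|_1\le\eta\|b\|_\infty$. ∎

### C.2 The deterministic lower bound

We use a resisting oracle, as in Nemirovsky (1992), with vectors chosen to keep $P$ stochastic. Let $J=T+2$, and split the states into $J$ blocks of size $d=2J^2$. Let $\mathbf 1_j$ be the indicator of block $j$, with $\mathbf 1_{J+1}=\mathbf 1_1$. Regard the output $\hat V$ as query number $T+1$.

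Immediately after the algorithm submits query $j-1$, choose $v_j\in[-1,1]^n$ supported on block $j$. We require it to be orthogonal to $\mathbf 1$ and to the first $j-1$ query vectors. These conditions define a nonempty polytope with at most $j$ equality constraints within the block. Take $v_j$ to be a vertex. At least $d-j$ of its entries are $\pm1$, so $\|v_j\|^2\ge d-J$. The vector $v_1$ is chosen at the start. Set
$$b=v_1,\qquad P=\frac1d\sum_{j=1}^J\mathbf 1_{j+1}\mathbf 1_j^\top+\frac1d\sum_{j=1}^{J-1}v_{j+1}v_j^\top.$$
This matrix is nonnegative and doubly stochastic. The answer to query $t$, for either $P$ or $P^\top$, involves only $v_1,\dots,v_{t+1}$. All answers are therefore consistent with the final matrix.

We have $Pv_j=(\|v_j\|^2/d)\,v_{j+1}$ for $j<J$, and $Pv_J=0$. Since $v_J^\top\hat V=0$ and $\|v_J\|_1\le d$,
$$\|\hat V-V\|_\infty\ge\frac{v_J^\top V}{d}=\gamma^{J-1}\prod_{j=1}^J\frac{\|v_j\|^2}{d}\ge\gamma^{T+1}\Big(1-\frac{J^2}{d}\Big)=\frac{\gamma^{T+1}}2.\qquad∎$$

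## D Auxiliary Results

**Fact D.1** (Hanson–Wright inequality; see Rudelson and Vershynin, 2013). For $g\sim N(0,I)$, a nonzero square matrix $Q$ and $t>0$,
$$\mathbb P\big(|g^\top Qg-\mathrm{tr}\,Q|>t\big)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$

**Fact D.2** (Ball et al., 1994). For $p\ge2$ and all matrices $S,D$,
$$\|S+D\|_{S_p}^2+\|S-D\|_{S_p}^2\le2\|S\|_{S_p}^2+2(p-1)\|D\|_{S_p}^2.$$

**Fact D.3** (Anderson, 1955, and the Chernoff bound). Among Euclidean balls of a given radius, the centered ball has the largest standard Gaussian measure. For $0<x<1$, we have $\mathbb P(\chi^2_\nu\le x\nu)\le(xe^{1-x})^{\nu/2}$.

**Fact D.4** (Haussler and Welzl, 1987; Blumer et al., 1989). Consider a probability measure, a suitably measurable class of sets with VC dimension $v\ge1$, and $\mu\in(0,1)$. There are $O(v\mu^{-1}\log(2/\mu))$ points that meet every set in the class of measure at least $\mu$.
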